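\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\FF}{\mathbb F}
\newcommand{\GG}{\mathbb G}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\U}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\Ia}{I_{\mathrm a}}
\newcommand{\Ih}{I_{\mathrm h}}
\newcommand{\ds}{d_{\mathrm{safe}}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Acc}{Acc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Control of Car-Following Models without Perfect Foresight\\
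{\large When Does a Mixed-Autonomy Platoon Have an Optimal Causal Control?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a platoon of autonomous and human-driven vehicles with
Bando-follow-the-leader dynamics, bounded accelerations, and constraints on
headway and velocity. Alanqary et al.\ proved that an optimal control exists if
the running cost is convex in the control, the brakes are strong enough, and the
leader's trajectory is known in advance. We remove the last hypothesis. The
leader is random, with uniformly bounded velocity and acceleration, and the
control is adapted to a given flow of information. We show that the existence
theorem then holds for all platoons, leaders and costs if and only if the
information is event-driven, meaning that every stopping time before the end of
the horizon is followed, with positive probability, by a period without news. For
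arbitrary information, sampling with period $\delta$ gives a problem that has a
minimizer and whose value is within $O(\delta)$ of the original one. Finally,
suppose that the state constraints are penalized, the data are $C^{1,1}$, the cost
is strongly convex in the control, and the leader is observed. Then, for
arbitrary information, a unique causal minimizer exists from almost every initial
state.
\end{abstract}

\section{Introduction}

Stop-and-go waves can form on a road that has no bottleneck \cite{Sugiyama}, and
a small number of autonomous vehicles (AVs) can damp them \cite{Stern}. How much
can be gained in this way is a question of optimal control. Alanqary, Bayen,
Gong, Gollakota, Keimer and Pandian \cite{ABGGKP} pose it for a single lane on
which AVs and human-driven vehicles (HVs) follow a leader. Their main result
\cite[Theorem 4.3]{ABGGKP} gives a minimizer when the costs are $C^1$, the
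running cost is convex in the control, and the AVs may brake hard enough.

That theorem takes the whole trajectory of the leader as known, which its authors
describe as an idealization. The optimizer makes use of it: in their experiments
the AVs open gaps before the leader slows down. A vehicle on the road has to act
on the information it has received so far.

In this paper the leader is random and the available information is a filtration
$\FF$. This covers real-time observation, limited preview, and delayed or noisy
measurements. No Markov property is assumed. The constraints must hold almost
surely, and the expected cost is minimized. For leaders with uniformly bounded
velocity and acceleration, and under the hypotheses of \cite{ABGGKP} on costs and
brakes, we prove the following.
\begin{enumerate}
\item If $\FF$ is \emph{event-driven} (Definition~\ref{def:event}), an optimal
$\FF$-adapted control exists (Theorem~\ref{th:main}). The theorem of
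\cite{ABGGKP} is the case of a one-point probability space.
\item No other filtration has this property. If $\FF$ is not event-driven, then
existence fails for a platoon of two cars, a suitable observed leader and a
polynomial cost (Theorem~\ref{th:converse}).
\item For every $\FF$, sampling the information with period $\delta$ gives an
attained minimum within $C\delta$ of the infimum (Theorem~\ref{th:sampling}).
\item Let the state constraints be replaced by quadratic penalties. If the data
are $C^{1,1}$, the cost is strongly convex in the control and the leader is
adapted, then for every $\FF$ and almost every initial state there is exactly one
adapted minimizer (Theorem~\ref{th:penalty}).
\end{enumerate}

\subsection{Traffic Modeling}
As in \cite{ABGGKP}, the HVs obey the Bando-follow-the-leader (Bando-FtL) model.
Its well-posedness is due to Gong and Keimer \cite{GK}. Cao, Gong and Keimer
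\cite{CGK} have since treated infinite horizons and infinite platoons, without
control. We need only estimates on a finite horizon.

\subsection{Existence of optimal controls under uncertainty}
The proof in \cite{ABGGKP} rests on the fact that weak convergence of controls
implies uniform convergence of trajectories. This fails for random controls,
which can oscillate as functions of the observations. Averaging does not repair
it, since the HV dynamics make the problem nonconvex.

The usual remedy is to enlarge the probability space \cite{EKNJ,HL}, or
equivalently to allow randomized controls \cite{BC,JM}. On a prescribed
filtration, the standard existence theorem requires linear dynamics and convex
costs \cite[Chapter 2]{YZ}. Nonconvex problems can be solved without
randomization in discrete time \cite{Evstigneev}, and piecewise deterministic
Markov problems can be reduced to discrete time \cite{Davis}. Beiglb\"ock and
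Lacker \cite{BL} study the density of adapted processes among randomized ones and
the extreme points of the latter set. Our contribution here is to determine
exactly the filtrations on which randomization can be avoided. The condition
extends the jumping filtrations of Jacod and Skorohod \cite{JS}. The proof of
sufficiency is a version of Kuhn's idea of making random choices in advance
\cite{Kuhn}. The proof of necessity builds a sign equation of Tsirelson's type
\cite{Tsirelson,Yor} inside any filtration that violates the condition.

In deterministic control, uniqueness from almost every initial state is a
classical consequence of semiconcavity \cite{CS}. There the initial costate
determines the trajectory, which is no longer so when the costate has a
martingale part. The closest stochastic work known to us is that of Cardaliaguet
and Souganidis \cite{CSo}. They study optimal paths for uniformly convex
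Hamiltonians and a Brownian filtration, through a backward stochastic
Hamilton--Jacobi equation. Our system is underactuated and our filtration is
arbitrary, and we argue instead by exchanging two optimal controls at a stopping
time. In contrast to generic existence theorems such as \cite{Zaslavski}, the
cost in Theorem~\ref{th:penalty} is fixed and only the initial state varies.

\subsection{Outline}
Section~\ref{sec:setup} formulates the problem and Section~\ref{sec:model}
collects the estimates on the dynamics. Section~\ref{sec:analysis} proves the
existence theorem and its converse. Section~\ref{sec:approx} treats sampling and
penalization for arbitrary information.

\section{Problem Setup}\label{sec:setup}

The vehicles are numbered $1,\dots,n$ from front to back, and
$\{1,\dots,n\}=\Ia\sqcup\Ih$ splits them into $M=|\Ia|\ge1$ AVs and $n-M$ HVs.
Their state is $y=(x_i,v_i)_{1\le i\le n}$. The leader has index $0$ and state
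$y_\ell=(x_\ell,v_\ell)=(x_0,v_0)$, where $v_\ell=\dot x_\ell$. With the vehicle
length $l>0$, the headways are $h_i=x_{i-1}-x_i-l$. We fix a horizon $T>0$, a
distance $\ds>0$ and a box $Q=[a_{\min},a_{\max}]^{\Ia}$ with
$a_{\min}<0<a_{\max}$.

\begin{assumption}[Information]\label{ass:info}
$(\Omega,\F,\P)$ is a complete probability space with separable $L^2$. The
filtration $\FF=(\F_t)_{t\in[0,T]}$ is right-continuous, and $\F_0$ contains the
null sets. Stopping times take values in $[0,T]$.
\end{assumption}

\begin{assumption}[Random leader]\label{ass:leader}
Let $\mathcal L$ be the set of nondecreasing paths with a given initial position
and with $W^{2,\infty}$ norm at most a given $C_\ell$. It is a compact subset of
$C^1([0,T])$. The leader is a measurable map $x_\ell:\Omega\to\mathcal L$. It
need not be adapted to $\FF$.
\end{assumption}

\begin{assumption}[Initial state]\label{ass:init}
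The initial state $y_\circ$ is deterministic, with $v_{\circ,i}\ge0$ and
$h_i(0)>\ds$ for all $i$.
\end{assumption}

These assumptions are in force throughout.

\begin{definition}[System dynamics and admissible controls]
Given a $Q$-valued control $u$, the state solves
\begin{equation}\label{eq:dyn}
\dot x_i=v_i,\qquad \dot v_i=u_i\ \ (i\in\Ia),\qquad
\dot v_i=\Acc(h_i,v_i,v_{i-1})\ \ (i\in\Ih),\qquad y(0)=y_\circ,
\end{equation}
with $\Acc$ as in Definition~\ref{def:bando}. A \emph{causal control} is an
$\FF$-progressively measurable $Q$-valued process. It belongs to the admissible
set $\U(\FF)$ if, almost surely,
\begin{equation}\label{eq:constr}
v_i(t)\ge0\quad\text{and}\quad h_i(t)\ge\ds\qquad
\text{for all }(t,i)\in[0,T]\times\Ia .
\end{equation}
\end{definition}

\begin{definition}[The optimal control problem]\label{def:ocp}
Let $\mathcal O=\{(y_\ell,y):h_i>0\text{ for }i\in\Ih\}$. Let
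$L\in C^1(\mathcal O\times\R^M)$ be convex in its last argument, and let
$S\in C^1(\mathcal O)$. The problem is
\begin{equation}\tag{OCP}\label{eq:ocp}
J^*(\FF)=\inf_{u\in\U(\FF)}\E\,J(u),\qquad
J(u)=\int_0^TL(y_\ell,y,u)\dd t+S\big(y_\ell(T),y(T)\big).
\end{equation}
\end{definition}

This class contains the costs of \cite[Definition 2.10]{ABGGKP}. It also contains
the cost used in the experiments of that paper,
\begin{equation}\label{eq:acccost}
L=\sum_{i\in\Ia}u_i^2+\sum_{i\in\Ih}\Acc(h_i,v_i,v_{i-1})^2 .
\end{equation}

\begin{definition}[Event-driven information]\label{def:event}
Let $\tau\le\rho$ be stopping times. The interval $[\tau,\rho)$ is \emph{quiet}
if, for every $t$, each event in $\F_t$ agrees almost surely on
$\{\tau\le t<\rho\}$ with an event in $\F_\tau$. The filtration is
\emph{event-driven} if for every stopping time $\tau$ with $\P(\tau<T)>0$ there
is a quiet interval $[\tau,\rho)$ with $\P(\rho>\tau)>0$.
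\end{definition}

Since $B\cap\{t<\tau\}\in\F_\tau$ for $B\in\F_t$, the set $\{\tau\le t<\rho\}$ in
this definition can be replaced by $\{t<\rho\}$.

\begin{remark}[Examples]\label{rem:examples}
Suppose that $0=T_0\le T_1\le\dots$ are stopping times, that almost surely
$T_k=T$ for large $k$, and that each $[T_k,T_{k+1})$ is quiet. This is a jumping
filtration \cite{JS}. It is event-driven: on $\{T_k\le\tau<T_{k+1}\}$ take
$\rho=T_{k+1}$. Examples are perfect foresight ($\F_t=\F$), the absence of
information, and finitely many messages of arbitrary content received at
deterministic or random times. A Brownian filtration is not event-driven, as one
sees at $\tau=0$.
\end{remark}

\section{Traffic Modeling}\label{sec:model}

\begin{definition}[Bando-FtL model]\label{def:bando}
Let $\alpha,\beta>0$, and let $V\in C^1((0,\infty))$ be bounded, nonnegative and
nondecreasing. For $h>0$ set
\[
\Acc(h,v,v')=\alpha\big(V(h)-v\big)+\beta\,\frac{v'-v}{h^2}.
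\]
\end{definition}

We identify a control path $u$ with $w(t)=\int_0^tu\dd s$. These paths form a
compact set $K\subset C([0,T];\R^M)$. The next lemma contains estimates of the
kind proved in \cite{GK} and \cite[Lemma 4.1]{ABGGKP}. We include the proof
because we need them uniformly in the leader, and also for controls that violate
\eqref{eq:constr}.

\begin{lemma}[Well-posedness and continuity]\label{lem:dyn}
For every $(x_\ell,w)\in\mathcal L\times K$, system \eqref{eq:dyn} has a unique
solution on $[0,T]$. The pair $(y_\ell,y)$ stays in a compact subset of
$\mathcal O$ that does not depend on $(x_\ell,w)$ and can be chosen locally
uniformly in $y_\circ$. If the AVs ahead of an HV have nonnegative velocities, so
does that HV. The map $(x_\ell,w)\mapsto y\in C([0,T];\R^{2n})$ is Lipschitz, and
$J$ is bounded and lower semicontinuous on $\mathcal L\times K$.
\end{lemma}

\begin{proof}
We go from front to back. Let $i\in\Ih$. As long as $h_i>0$, the velocity $v_i$
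relaxes towards a convex combination of $V(h_i)$ and $v_{i-1}$. It therefore
stays in the closed convex hull of $v_{\circ,i}$ and the ranges of $V$ and
$v_{i-1}$. This gives the bound and the sign of $v_i$. Moreover,
\[
\frac{\mathrm d}{\mathrm dt}\Big(v_i+\frac{\beta}{h_i}\Big)
=\alpha\big(V(h_i)-v_i\big)
\]
is bounded, so $h_i$ has a uniform positive lower bound. Hence the solution is
global and stays in a compact convex subset of $\mathcal O$. Gr\"onwall's
inequality gives uniqueness and Lipschitz dependence.

Let $(x_\ell^k,w^k)\to(x_\ell,w)$. The states converge uniformly, so replacing
them by their limit changes $J$ by $o(1)$. Also $\dot w^k\rightharpoonup\dot w$
in $L^2$. Lower semicontinuity now follows from the convexity of $L$ in $u$.
\end{proof}

\begin{corollary}[$\U(\FF)\neq\emptyset$]\label{cor:nonempty}
The set $\U(\FF)$ is nonempty for every $\FF$ and every leader if
\begin{equation}\label{eq:brake}
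m:=\min_{i\in\Ia}\Big(h_i(0)-\ds-\frac{v_{\circ,i}^2}{2|a_{\min}|}\Big)>0 .
\end{equation}
\end{corollary}

\begin{proof}
As in \cite[Corollary 3.4]{ABGGKP}, let each AV brake to rest, with velocity
$b_i(t)=(v_{\circ,i}+a_{\min}t)^+$. It travels at most
$v_{\circ,i}^2/(2|a_{\min}|)$. Behind any vehicle that does not reverse, its
headway is thus at least $\ds+m$. This control is deterministic.
\end{proof}

Condition \eqref{eq:brake} holds for all sufficiently negative $a_{\min}$.

\section{Analysis of the optimal control problem}\label{sec:analysis}

\subsection{Existence of a minimizer}

Let $\pi_t:K\to K$, $\pi_tw=w(\cdot\wedge t)$, be the stopping map. For a measure
$\kappa$ on $K$, write $\kappa^t$ for its image under $\pi_t$. The map
$t\mapsto\kappa^t$ is weakly continuous.

\begin{definition}[Randomized controls]
A \emph{randomized control} is a random probability measure $\kappa$ on $K$ such
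that $\kappa^t$ is $\F_t$-measurable for every $t$. The set of these, modulo null
sets, is $\cR(\FF)$. We call $\kappa$ \emph{pure} if it is almost surely a Dirac
mass. The cost of $\kappa$ is $\E\int\bar J(x_\ell,w)\,\kappa(\mathrm dw)$, where
$\bar J=J$ if \eqref{eq:constr} holds and $\bar J=+\infty$ otherwise.
\end{definition}

Pure elements are the same as causal controls. Indeed, a progressively measurable
$u$ is recovered from an adapted $w$ as the upper limit of its left difference
quotients. The following compactness argument is standard \cite{BC,JM}.

\begin{lemma}[An extreme randomized minimizer]\label{lem:rand}
For every $\FF$, the cost attains its minimum on the convex set $\cR(\FF)$. If
the minimum is finite, it is attained at an extreme point.
\end{lemma}

\begin{proof}
The random probability measures on $K$ form a weak-$*$ compact convex subset of
$L^1(\Omega;C(K))^*$. Membership in $\cR(\FF)$ means that
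\[
\E\Big[\big(g-\E[g\mid\F_t]\big)\int f\circ\pi_t\dd\kappa\Big]=0
\qquad\text{for all }t,\ g\in L^\infty(\Omega),\ f\in C(K).
\]
These conditions are linear and closed, so $\cR(\FF)$ is compact and convex. By
Lemma~\ref{lem:dyn}, $\bar J$ is lower semicontinuous and bounded below on
$\mathcal L\times K$. It is thus an increasing limit of continuous functions. By
monotone convergence, the cost is lower semicontinuous on $\cR(\FF)$, so the
minimum is attained. The cost is also affine. If the minimum is finite, the
minimizers therefore form a compact face, which contains an extreme point by the
Krein--Milman theorem.
\end{proof}

\begin{lemma}[Extreme points are pure]\label{lem:pure}
If $\FF$ is event-driven, every extreme point of $\cR(\FF)$ is pure.
\end{lemma}

\begin{proof}
Let $\kappa$ be extreme. The process
$D_t=\iint\|\pi_tw-\pi_tw'\|_\infty\,\kappa(\mathrm dw)\kappa(\mathrm dw')$ is
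continuous, nondecreasing and adapted, and $D_0=0$. Hence
$\tau=\inf\{t:D_t>0\}\wedge T$ is a stopping time, and $\kappa^t$ is a Dirac mass
exactly when $t\le\tau$. Suppose that $\P(\tau<T)>0$. Choose a quiet interval
$[\tau,\rho)$ and a rational $s$ such that $A=\{\tau<s<\rho\}$ has positive
probability. Put $r=\rho\wedge s$ and $A'=\{\P(A\mid\F_\tau)>0\}$. Up to null
sets, $A'$ is the smallest event of $\F_\tau$ that contains $A$. In particular,
$\tau<s$ and $\tau\le r$ on $A'$.

\emph{Step 1: the law up to time $r$ is determined at time $\tau$.}
Since the interval is quiet, for each $t$ there is an $\F_\tau$-measurable random
probability measure $\lambda_{(t)}$ that equals $\kappa^t$ on $\{t<\rho\}$. Set
$\lambda=\lambda_{(s)}$. For rational $t\le s$, the event
$\{\lambda^t=\lambda_{(t)}\}$ lies in $\F_\tau$ and contains $A$, so it contains
$A'$. Thus, on $A'$, we have $\lambda^t=\kappa^t$ for all rational $t<r$. The
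same is trivially true for $t=0$. By continuity in $t$,
\begin{equation}\label{eq:agree}
\lambda^t=\kappa^t\quad\text{for all }t\le r,\qquad\text{almost surely on }A'.
\end{equation}

\emph{Step 2: a splitting of $\kappa$.}
Fix $f\in C(K)$ with $|f|\le\frac12$. Let $Z_t(\omega,\cdot)$ be the conditional
expectation of $f-\int f\dd\lambda_\omega$ given $\pi_t$, under the measure
$\lambda_\omega$. Radon--Nikodym densities of measurable families of measures
have jointly measurable versions \cite[V.58]{DM}. We may therefore take $Z$ to be
$\mathcal B([0,T])\otimes\F_\tau\otimes\mathcal B(K)$-measurable, with $|Z|\le1$
and $Z_t=Z_t\circ\pi_t$. Define the nonnegative random measures
\[
\kappa_\pm=\big(1\pm\mathbf 1_{A'}Z_r\big)\,\kappa .
\]
Then
\begin{equation}\label{eq:split}
\kappa_\pm^t=\big(1\pm\mathbf 1_{A'}Z_{r\wedge t}\big)\,\kappa^t .
\end{equation}
For $t\ge r$ this holds because $Z_r$ depends only on $\pi_rw$. For $t<r$ it
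follows from \eqref{eq:agree} and the tower property under $\lambda_\omega$.

On $A'\cap\{t\le\tau\}$ the measure $\lambda^t=\kappa^t$ is a Dirac mass, so
$Z_t=0$ almost everywhere with respect to it. Hence $\kappa_\pm^t=\kappa^t$ on
$\{t\le\tau\}$. Taking $t=0$ shows that $\kappa_\pm$ are probability measures. On
$\{\tau<t\}$, every $\F_\tau$-measurable variable is $\F_t$-measurable, and so is
$r\wedge t$. By \eqref{eq:split}, $\kappa_\pm^t$ is $\F_t$-measurable. Therefore
$\kappa_\pm\in\cR(\FF)$.

\emph{Step 3: conclusion.}
Since $\kappa=\frac12(\kappa_++\kappa_-)$ is extreme, $\kappa_\pm=\kappa$. On $A$
we have $r=s$ and $\lambda=\kappa^s$. This measure is carried by paths stopped at
$s$, so $Z_s=f-\int f\dd\lambda$ holds $\lambda$-almost everywhere. By
\eqref{eq:split} with $t=s$, the function $f$ is $\kappa^s$-almost everywhere
constant, almost surely on $A$. Letting $f$ run through a countable family that
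separates points, we find that $\kappa^s$ is a Dirac mass on $A$. This
contradicts $\tau<s$. Hence $\tau=T$ almost surely, and $\kappa$ is pure.
\end{proof}

\begin{theorem}[Existence of a causal minimizer]\label{th:main}
Let $\FF$ be event-driven. For every platoon, every leader as in
Assumption~\ref{ass:leader} and all costs as in Definition~\ref{def:ocp}, problem
\eqref{eq:ocp} has a minimizer $u^*\in\U(\FF)$ whenever $\U(\FF)\ne\emptyset$.
This is the case, in particular, under \eqref{eq:brake}. No randomized control
has a lower cost than $u^*$.
\end{theorem}

\begin{proof}
As $\U(\FF)\ne\emptyset$, the minimum over $\cR(\FF)$ is finite. It is attained
at an extreme point by Lemma~\ref{lem:rand}, and this point is a causal control
by Lemma~\ref{lem:pure}. Its cost is finite, so it satisfies \eqref{eq:constr}
almost surely.
\end{proof}

\begin{remark}[Further constraints and criteria]
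The proof uses only that $\bar J$ is lower semicontinuous and bounded below. It
therefore also applies when a maximal headway $h_i\le d_{\max}$ is imposed,
provided an admissible causal control exists. It covers the worst-case cost as
well. If $c^*=\inf_{\U(\FF)}\operatorname{ess\,sup}J$, then the problem with
integrand $(\bar J-c^*)^+$ has value zero, and its pure minimizer satisfies
$J\le c^*$ almost surely.
\end{remark}

\subsection{Necessity of event-driven information}

We first show that any other filtration contains a sequence of random signs whose
backward products cannot be defined in an adapted way. A \emph{sign} is a random
variable with values in $\{-1,1\}$.

\begin{lemma}[A sign equation without adapted solution]\label{lem:signs}
Suppose that $\FF$ is not event-driven. Then there are a stopping time $\tau$ and
numbers $\eps_0>\eps_1>\dots\to0$ such that $\Omega_0=\{\tau+\eps_0<T\}$ has
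positive probability and the following holds, with
$\cH_\eps=\F_{(\tau+\eps)\wedge T}$. There are $\cH_{\eps_k}$-measurable signs
$\eta_k$, $k\ge1$, for which the system
\begin{equation}\label{eq:signs}
s_{k-1}=\eta_ks_k\quad\text{almost surely on }\Omega_0,\qquad k\ge1,
\end{equation}
has no solution in $\cH_{\eps_k}$-measurable signs $s_k$, $k\ge0$.
\end{lemma}

\begin{proof}
Take $\tau$ with $\P(\tau<T)>0$ such that every quiet interval $[\tau,\rho)$ is
almost surely empty. Choose $\eps_0>0$ with $\P(\Omega_0)>0$. Note that
$\Omega_0\in\F_\tau$, and write $\E_0$ for expectation under
$\P(\cdot\mid\Omega_0)$.

\emph{Step 1: a fair coin is available arbitrarily soon after $\tau$.}
Let $0<\eps\le\eps_0$ and $\sigma=(\tau+\eps)\wedge T$. We claim that there is no
$A\in\cH_\eps$, with $A\subset\Omega_0$ and $\P(A)>0$, on which the traces of
$\cH_\eps$ and $\F_\tau$ agree up to null sets. Suppose there were. Let $X$ be
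the right-continuous version of the martingale $\P(A\mid\F_t)$, and put
\[
\rho=\sigma\wedge\inf\{t\ge\tau:X_t=0\}.
\]
A nonnegative martingale stays at zero once it gets there, and $X_T=1$ on $A$.
Hence $\rho=\sigma>\tau$ on $A$. Let $B\in\F_t$. The event
$B\cap\{t<\sigma\}$ lies in $\cH_\eps$, so it agrees on $A$ with some
$B'\in\F_\tau$. The event $(B\triangle B')\cap\{\tau\le t<\sigma\}$ then lies in
$\F_t$ and is almost surely disjoint from $A$. On it we have $X_t=0$, and so
$\rho\le t$. Thus $B$ and $B'$ agree on $\{\tau\le t<\rho\}$. This makes
$[\tau,\rho)$ quiet, a contradiction.

Maharam's lemma \cite[331B]{Fremlin} states that, when no such $A$ exists, the
larger $\sigma$-algebra contains an event of conditional probability $\frac12$
given the smaller one. So there is an $\cH_\eps$-measurable sign $\xi$ with
$\E_0[\xi\mid\F_\tau]=0$.

\emph{Step 2: counting solutions.}
By right-continuity, $\bigcap_{\eps>0}\cH_\eps=\F_\tau$. Using Step 1 and reverse
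martingale convergence, choose inductively $\eps_k\downarrow0$ and
$\cH_{\eps_k}$-measurable signs $\xi_k$ with
\[
\E_0\big|\E_0[\xi_k\mid\cH_{\eps_{k+1}}]\big|\le\tfrac12,\qquad k\ge1 .
\]
For a sequence $a=(a_k)_{k\ge1}$ of zeros and ones, put $\eta_k^a=\xi_k^{a_k}$.
Suppose that \eqref{eq:signs} has a solution $(s_k^a)$ for every $a$. Then
$s_k^a=\eta^a_{k+1}s^a_{k+1}$ is $\cH_{\eps_{k+1}}$-measurable on $\Omega_0$. If
$a$ and $b$ first differ at the index $k$, then $s_0^as_0^b=\xi_ks_k^as_k^b$.
Conditioning on $\cH_{\eps_{k+1}}$ gives $|\E_0[s_0^as_0^b]|\le\frac12$, and so
$\E_0|s_0^a-s_0^b|^2\ge1$. There are uncountably many sequences $a$, which
contradicts the separability of $L^2$.
\end{proof}

\begin{theorem}[The condition on the information is necessary]\label{th:converse}
Suppose that $\FF$ is not event-driven and that $V\not\equiv0$. Let $\Ih=\{1\}$
and $\Ia=\{2\}$. For every box $Q$ there are an initial state satisfying
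\eqref{eq:brake}, an $\FF$-adapted leader, and a nonnegative polynomial $L$
depending only on $y$, such that \eqref{eq:ocp} with $S=0$ has no minimizer. This
remains true if $a_{\min}$ is then decreased.
\end{theorem}

\begin{proof}
The leader will display the square of a waveform, and the cost will ask the AV to
reproduce the waveform itself.

\emph{Step 1: the signal.}
Take $\tau,\Omega_0,\eps_k,\eta_k$ from Lemma~\ref{lem:signs}. Let
$\chi_k:[\eps_k,\eps_{k-1}]\to[0,1]$ be smooth and nondecreasing, equal to $0$
near $\eps_k$ and to $1$ near $\eps_{k-1}$, with $\chi_k'>0$ wherever
$0<\chi_k<1$. Given a small $\gamma>0$, choose numbers $c_k>0$ with
$(c_k+c_{k-1})\|\chi_k\|_{C^2}\le\gamma2^{-k}$, and put
\[
\zeta_k=(1-\chi_k)\,c_k+\chi_k\,\eta_k\,c_{k-1}.
\]
If $\eta_k=1$, then $\zeta_k$ has no zero. If $\eta_k=-1$, it has exactly one
zero, which is simple. On $\Omega_0$ define
\[
R(t)=\begin{cases}
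0,&t\le\tau,\\
\zeta_k(t-\tau)^2,&\eps_k\le t-\tau\le\eps_{k-1},\\
c_0^2,&t\ge\tau+\eps_0,
\end{cases}
\]
and set $R=0$ off $\Omega_0$. The paths of $R$ are $C^2$, with norm
$O(\gamma^2)$. The process is adapted, because $\eta_k$ is known at time
$\tau+\eps_k$.

\emph{Step 2: the data.}
Choose $h_e>\ds$ with $v_e:=V(h_e)>0$, and $d>\ds+v_e^2/(2|a_{\min}|)$. Start both
vehicles with velocity $v_e$, and with $h_1(0)=h_e$ and $h_2(0)=d$. Prescribe
$v_1=v_e+R$, and let $h$ solve
\[
\dot h=\frac{h^2}{\beta}\Big(\dot R+\alpha\big(v_e+R-V(h)\big)\Big),
\qquad h(0)=h_e .
\]
For $R=0$ the solution is constant. For small $\gamma$ it therefore exists on
$[0,T]$, is close to $h_e$ in $C^1$ and is bounded in $C^2$, uniformly in
$\omega$. Hence $x_\ell=x_1+l+h$ is an adapted leader as in
Assumption~\ref{ass:leader}. By construction and by uniqueness in
\eqref{eq:dyn}, the HV behind it has velocity $v_e+R$. Take
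\[
L=\big((h_2-d)^2-(v_1-v_e)\big)^2 .
\]
With $\zeta=h_2-d$, the control is $u_2=\dot R-\ddot\zeta$ and the expected cost
is $\E\int_0^T(\zeta^2-R)^2\dd t$.

\emph{Step 3: the infimum is zero.}
Fix $j\ge1$. Put $s_j=1$ and $s_{k-1}=\eta_ks_k$ for $1\le k\le j$. On $\Omega_0$,
let $\zeta$ vanish until time $\tau+\eps_{j+1}$. After that, let
$\zeta(\tau+\cdot)$ equal $c_j\chi_{j+1}$ on $[\eps_{j+1},\eps_j]$, equal
$s_k\zeta_k$ on $[\eps_k,\eps_{k-1}]$ for $k\le j$, and stay constant from
$\eps_0$ on. Off $\Omega_0$ let $\zeta=0$. This process is adapted and has $C^2$
norm $O(\gamma)$, uniformly in $j$. For small $\gamma$ the corresponding control
is admissible. Since $\zeta^2=R$ outside $[\tau,\tau+\eps_j]$, its cost is
$O(\eps_j)$.

\emph{Step 4: the infimum is not attained.}
A causal control of cost zero gives an adapted process $\zeta$ with $C^1$ paths
and $\zeta^2=R$. The zeros of $\zeta_k$ are simple, so the only $C^1$ square roots
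of $\zeta_k^2$ are $\pm\zeta_k$. Thus, on $\Omega_0$, we have
$\zeta(\tau+\cdot)=s_k\zeta_k$ on $[\eps_k,\eps_{k-1}]$, where
$s_k=\operatorname{sgn}\zeta(\tau+\eps_k)$ is $\cH_{\eps_k}$-measurable.
Evaluating at $\eps_{k-1}$ gives $s_{k-1}=\eta_ks_k$. This contradicts
Lemma~\ref{lem:signs}. Neither Step 3 nor Step 4 is affected by enlarging $Q$.
\end{proof}

\begin{remark}[The exact range of the existence theorem]
The cost in Theorem~\ref{th:converse} satisfies the hypotheses of
\cite{ABGGKP}. So, for $V\not\equiv0$, their theorem extends to all random leaders
on $(\Omega,\FF)$ exactly when $\FF$ is event-driven. By Lemma~\ref{lem:rand},
the converse of Lemma~\ref{lem:pure} follows too: every other filtration has an
extreme randomized control that is not pure.
\end{remark}

\section{Realization under Arbitrary Information}\label{sec:approx}

A numerical treatment of \eqref{eq:ocp} discretizes time and often penalizes
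state constraints, as is done for the headway in \cite[Section 5]{ABGGKP}. We
give an existence result for each of these two steps. The filtration is now
arbitrary.

\subsection{Sampling Scheme}

For $0<\delta\le T$, let $\FF^\delta$ be the filtration
$\F^\delta_t=\F_{\delta\lfloor t/\delta\rfloor}$.

\begin{theorem}[Cost of sampling]\label{th:sampling}
Assume \eqref{eq:brake}. For every $\FF$ the value $J^*(\FF^\delta)$ is attained,
and
\[
J^*(\FF)\le J^*(\FF^\delta)\le J^*(\FF)+C\delta .
\]
The constant $C$ does not depend on $\delta$, on $\FF$, or on the law of the
leader on $\mathcal L$. Moreover, $J^*(\FF)$ equals the minimal cost over
$\cR(\FF)$.
\end{theorem}

\begin{proof}
We construct a deterministic map $\Theta:K\to K$ that delays a control and mixes
in a little braking. With $b_i$ as in Corollary~\ref{cor:nonempty}, it replaces
the AV velocities by
\[
\tilde v_i(t)=(1-\theta_i)\,v_i\big((t-\delta)^+\big)+\theta_i\,b_i(t),
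\qquad i\in\Ia .
\]
We choose constants $\theta_i\in[0,1]$ of size $O(\delta)$, from front to back, so
that $\Theta$ preserves \eqref{eq:constr} for every $x_\ell\in\mathcal L$.

Let $(x_\ell,w)$ satisfy \eqref{eq:constr}, and suppose the constants are chosen
for the AVs ahead of $i\in\Ia$. By Lemma~\ref{lem:dyn}, vehicle $i-1$ still does
not reverse, and its position has changed by $O(\delta)$. With the delayed
velocity alone, AV $i$ would therefore have headway at least $\ds-C_i\delta$,
where $C_i$ does not depend on $(x_\ell,w)$. With the velocity $b_i$ it would have
headway at least $\ds+m$. Its position is affine in its velocity, so
$\theta_i=C_i\delta/(C_i\delta+m)$ gives a headway of at least $\ds$. Clearly
$\tilde v_i\ge0$.

For almost every $t\ge\delta$, the new values of $(y_\ell,y,u)$ at time $t$ differ
from the old values at time $t-\delta$ by $O(\delta)$. The final states also
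differ by $O(\delta)$. Since $L$ and $S$ are bounded and Lipschitz on the relevant
compact set,
\[
\bar J(x_\ell,\Theta w)\le\bar J(x_\ell,w)+C\delta
\qquad\text{on }\mathcal L\times K .
\]

Let $\kappa$ minimize the cost over $\cR(\FF)$, with value $J_{\mathrm r}$. The
path $\pi_t\Theta w$ depends only on $\pi_{(t-\delta)^+}w$, and
$(t-\delta)^+\le\delta\lfloor t/\delta\rfloor$. Hence the image of $\kappa$ under
$\Theta$ lies in $\cR(\FF^\delta)$. The filtration $\FF^\delta$ is event-driven.
By Theorem~\ref{th:main}, $J^*(\FF^\delta)$ is attained and
\[
J_{\mathrm r}\le J^*(\FF)\le J^*(\FF^\delta)\le J_{\mathrm r}+C\delta .
\]
Letting $\delta\to0$ gives $J^*(\FF)=J_{\mathrm r}$.
\end{proof}

\subsection{Penalized State Constraints}

For $\mu\ge0$, let $J_\mu$ be the cost obtained by replacing $L$ with
\[
L_\mu=L+\mu\sum_{i\in\Ia}\Big(\min\{h_i-\ds,0\}^2+\min\{v_i,0\}^2\Big).
\]
The \emph{penalized problem} is to minimize $\E J_\mu$ over all causal controls.
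It keeps the box $Q$ and drops \eqref{eq:constr}. It is in general still
nonconvex.

\begin{theorem}[Existence and uniqueness from almost every initial state]
\label{th:penalty}
Let $\FF$ be arbitrary and let the leader be $\FF$-adapted. Suppose that $V$, $L$
and $S$ have locally Lipschitz first derivatives, and that $L-\frac c2|u|^2$ is
convex in $u$ for some $c>0$. Fix $\mu\ge0$. Then, for Lebesgue almost every
initial state $y_\circ$, the penalized problem has a unique causal minimizer
$u^*$, up to null sets. It is also the only randomized minimizer, and every
minimizing sequence of causal controls converges to $u^*$ in
$L^2(\Omega\times(0,T))$.
\end{theorem}

The hypotheses hold for the cost \eqref{eq:acccost} with the smooth function $V$
used in \cite{ABGGKP}.

\begin{proof}
It suffices to let $y_\circ$ vary in a small open ball. Write \eqref{eq:dyn} as
$\dot y=f(y_\ell,y)+\mathsf Bu$, with a constant matrix $\mathsf B$. By
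Lemma~\ref{lem:dyn}, we may multiply $f$, $L_\mu$ and $S$ by a smooth cutoff in
$(y_\ell,y)$ that equals one near all reachable states. For $u\in Q$ they are then
bounded, with bounded Lipschitz derivatives.

For fixed $\omega$ and a fixed control path $u$, let $G_t(y,u)$ be the cost
incurred on $[t,T]$ from the state $y$, including the final cost. The flow, the
accumulated running cost and $G_t$ are $C^{1,1}$ functions of the starting state,
uniformly in $\omega$, $t$ and $u$. The derivative of the flow has a uniformly
bounded inverse.

\emph{Step 1: the good initial states.}
Let $W(y_\circ)$ be the minimum of the penalized cost over $\cR(\FF)$. It is
attained, by the proof of Lemma~\ref{lem:rand}. As an infimum of uniformly
$C^{1,1}$ functions, $W$ is semiconcave. By Alexandrov's theorem it has a
second-order expansion at almost every point \cite[Theorem 2.3.1]{CS}. Fix such a
point $y_\circ$. Then
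\begin{equation}\label{eq:alex}
W(y_\circ+\xi)+W(y_\circ-\xi)-2W(y_\circ)\ge-C|\xi|^2
\qquad\text{for small }\xi .
\end{equation}
From now on, constants may depend on $y_\circ$.

\emph{Step 2: two minimizers on one space.}
Let $\kappa_1,\kappa_2$ be randomized minimizers from $y_\circ$, possibly equal.
Following Yamada and Watanabe \cite{YW}, equip $\Omega\times K\times K$ with the
measure $\P(\mathrm d\omega)\kappa_1(\mathrm dw^1)\kappa_2(\mathrm dw^2)$. Let
$\GG=(\G_t)$ be the usual augmentation of
$\F_t\otimes\sigma(\pi_t)\otimes\sigma(\pi_t)$. Integrating a bounded
$\G_t$-measurable variable over $(w^1,w^2)$ gives an $\F_t$-measurable variable.
Before augmentation this follows from a monotone class argument, and it persists
afterwards because $\FF$ is right-continuous and complete. So the conditional law
given $\omega$ of any $\GG$-causal control belongs to $\cR(\FF)$. Consequently,
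every $\GG$-causal control has expected cost at least $W$, from any initial state
in the ball. The controls $u^j=\dot w^j$ attain this bound at $y_\circ$. Denote
their states by $y^j$. These are $\GG$-adapted because the leader is adapted.

The pathwise costate $q^j_t=\nabla_yG_t(y^j_t,u^j)$ is bounded and continuous in
$t$. Let $p^j$ be its optional projection. It is right-continuous and satisfies
$p^j_\tau=\E[q^j_\tau\mid\G_\tau]$ for all stopping times $\tau$
\cite[VI.43 and VI.47]{DM}. Differentiating the cost along the segment from $u^j$
to any $\GG$-causal control $u$ gives
\[
\E\int_0^T\big(\nabla_uL(y_\ell,y^j,u^j)+\mathsf B^\top p^j\big)
\cdot(u-u^j)\dd t\ge0 .
\]
The first factor is progressively measurable. Hence the inequality also holds
pointwise almost everywhere, for all $u\in Q$. Write $\Delta y=y^1-y^2$, and
similarly $\Delta u$ and $\Delta p$. Test each of the two inequalities with the
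other control and add them. Strong convexity gives
$|\Delta u|\le C(|\Delta y|+|\Delta p|)$ almost everywhere. By Gr\"onwall's
inequality, almost surely and for all $t$,
\begin{equation}\label{eq:gronwall}
\sup_{[0,t]}|\Delta y|^2+\int_0^t|\Delta u|^2\dd s
\le C_0^2\int_0^t|\Delta p|^2\dd s .
\end{equation}

\emph{Step 3: an exchange estimate.}
For a constant $\gamma\in(0,1/C_0]$ to be chosen and for small $r>0$, put
\[
\tau_r=T\wedge\inf\Big\{t:\int_0^t|\Delta p|^2\dd s\ge\gamma^2r^2\Big\}.
\]
We claim that
\begin{equation}\label{eq:exchange}
\E|\Delta p_\tau|\le Cr
\qquad\text{for every $\GG$-stopping time }\tau\le\tau_r .
\end{equation}
Let $\hat y$ be the state produced from $y_\circ$ by $\hat u=\frac12(u^1+u^2)$,
and let $\Phi_t$ be the derivative of this flow with respect to the initial
state. At $t=\tau$ the left-hand side of \eqref{eq:gronwall} is at most $r^2$. The
$C^{1,1}$ bounds and Gr\"onwall's inequality therefore give
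\begin{equation}\label{eq:mid}
\sup_{[0,\tau]}\Big|\hat y-\frac{y^1+y^2}{2}\Big|\le Cr^2,\qquad
2\int_0^\tau L_\mu(y_\ell,\hat y,\hat u)\dd t
\le\sum_{j=1}^2\int_0^\tau L_\mu(y_\ell,y^j,u^j)\dd t+Cr^2 .
\end{equation}

Let $|\xi|=r$, and let $s$ be a $\G_\tau$-measurable sign. Start one platoon at
$y_\circ+\xi$ and another at $y_\circ-\xi$, and drive both with $\hat u$ until
$\tau$. After $\tau$, the platoon that started at $y_\circ+s\xi$ uses $u^1$ and
the other uses $u^2$. Both controls are $\GG$-causal.

In the sum of the two running costs on $[0,\tau]$, the terms linear in $\xi$
cancel. By \eqref{eq:mid}, this sum exceeds the corresponding sum for $u^1$ and
$u^2$ by at most $Cr^2$. At time $\tau$ the two platoons are in the states
$y^1_\tau+b+O(r^2)$ and $y^2_\tau-b+O(r^2)$, where
\[
b=-\tfrac12\Delta y_\tau+s\,\Phi_\tau\xi=O(r).
\]
The sum of their remaining costs is thus at most
\[
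G_\tau(y^1_\tau,u^1)+G_\tau(y^2_\tau,u^2)+(q^1_\tau-q^2_\tau)\cdot b+Cr^2 .
\]
The vector $b$ is $\G_\tau$-measurable. Taking expectations, we obtain
\[
W(y_\circ+\xi)+W(y_\circ-\xi)\le2W(y_\circ)+\E[\Delta p_\tau\cdot b]+Cr^2 .
\]
Choose $s$ so that $s\,\Delta p_\tau\cdot\Phi_\tau\xi\le0$. With \eqref{eq:alex}
and $|\Delta y_\tau|\le C_0\gamma r$, this gives
\[
\E|\Delta p_\tau\cdot\Phi_\tau\xi|
\le\tfrac12C_0\gamma r\,\E|\Delta p_\tau|+Cr^2 .
\]
Sum over $\xi=re_1,\dots,re_{2n}$. Since $\Phi_\tau^{-1}$ is bounded, the
left-hand sides add up to at least $c_1r\,\E|\Delta p_\tau|$, where $c_1>0$ does
not depend on $\gamma$, $r$ or $\tau$. If we fix $\gamma$ with
$nC_0\gamma\le c_1/2$, then \eqref{eq:exchange} follows.

\emph{Step 4: the costates agree.}
Let $\Lambda>0$. Apply \eqref{eq:exchange} to
$\tau=\tau_r\wedge\inf\{t:|\Delta p_t|>\Lambda r\}$. By right-continuity and
Markov's inequality,
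\begin{equation}\label{eq:tight}
\P\Big(\sup_{t<\tau_r}|\Delta p_t|>\Lambda r\Big)\le\frac C\Lambda .
\end{equation}
Let $A=\{\int_0^T|\Delta p|^2\dd t>0\}$. On $A$, the times $\tau_r$ decrease as
$r\downarrow0$ to $\tau_0=\inf\{t:\int_0^t|\Delta p|^2\dd s>0\}$, and for small $r$
\[
\gamma^2r^2=\int_{\tau_0}^{\tau_r}|\Delta p|^2\dd t
\le(\tau_r-\tau_0)\sup_{t<\tau_r}|\Delta p_t|^2 .
\]
So $r^{-1}\sup_{t<\tau_r}|\Delta p_t|\to\infty$ on $A$. Fatou's lemma and
\eqref{eq:tight} give $\P(A)\le C/\Lambda$ for every $\Lambda$, that is,
$\P(A)=0$. By \eqref{eq:gronwall}, $w^1=w^2$ almost surely. These paths are
independent given $\omega$, so $\kappa_1$ and $\kappa_2$ are the same Dirac mass
$\delta_{w^*}$. This proves existence and uniqueness, with $u^*=\dot w^*$.

\emph{Step 5: minimizing sequences.}
Let $(u^k)$ be a minimizing sequence of causal controls. By compactness, lower
semicontinuity and uniqueness, $\delta_{w^k}\to\delta_{w^*}$ in $\cR(\FF)$.
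Testing with $(\omega,w)\mapsto\|w-w^*(\omega)\|_\infty$ gives
$\E\|w^k-w^*\|_\infty\to0$. Hence the states converge in the same sense, and
$u^k\rightharpoonup u^*$ in $L^2(\Omega\times(0,T))$. Strong convexity then yields
\[
\E J_\mu(u^k)\ge\E J_\mu(u^*)+\tfrac c2\|u^k-u^*\|_{L^2}^2-o(1),
\]
and the convergence is strong.
\end{proof}

\subsection{Conclusion}
Perfect foresight is not needed for the existence of an optimal platoon control.
Under the hypotheses of \cite{ABGGKP} on costs and brakes, event-driven
information is sufficient, and no weaker condition on the information alone will
do. For other filtrations, sampling restores existence at a cost of order
$\delta$. Penalization gives existence and uniqueness from almost every initial
state, for $C^{1,1}$ data, strongly convex costs and an observed leader. We have
not proved a version of this last result with the hard constraints
\eqref{eq:constr}. In particular, we do not know whether the cost
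\eqref{eq:acccost} with hard constraints always has a causal minimizer under
Brownian information.

\end{document}
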